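\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Online Detection of Gradual Changes at Constant Cost per Iteration for Exponential Family Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FOCuS algorithm tests online for an abrupt change in a one-parameter exponential family, and can be accelerated by tracking a cheap upper bound on its statistic. That bound is itself a likelihood-ratio statistic, for a gradual change after which the parameter increases along an unknown path. Starting from this link, we solve the gradual-change problem to second order. Suppose the path stays in a compact interval above the pre-change value. At average run length $\gamma$, the smallest worst-case delay, measured in Kullback--Leibler information, is $\log\gamma+(\kappa+o(1))(J^2\log\gamma)^{1/3}$. Here $J$ is an explicit integral and $\kappa\in(0.42,9/8]$ is the same for every family. We construct a detector that attains this delay with a constant average cost per iteration on every data sequence. The exact likelihood-ratio test also has constant cost. We find its null distribution and run length asymptotics, and show that its delay has $3/2$ in place of $\kappa$. If the change can start arbitrarily small, the delay of the likelihood-ratio test doubles, and no detector attains $\log\gamma$ even to first order.
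\end{abstract}

\section{Introduction}

Many of the changes we look for in data streams do not happen all at once. The incidence of a disease climbs over the course of an outbreak \citep{FA}, and the mean of a manufacturing process creeps away from its target \citep{CF}. In such problems we know the direction of the change, but not its time, size or shape. We would like a detector that reacts as early as possible whatever the shape, and whose cost per observation stays bounded.

For an abrupt change, much is known about both aims. \citet{Lorden71} showed that, at an average run length of $\gamma$, the data must supply about $\log\gamma$ units of information before a change can be detected. For the related open-ended test, \citet{Pollak} showed that not knowing the size of the change adds $\frac12\log\log\gamma$; see also \citet{FT}. \citet{SV} found the run length of the Gaussian likelihood-ratio test, and the FOCuS algorithm of \citet{Romano} performs this test exactly at logarithmic cost per iteration. \citet{Ward} showed that one pruning rule serves all one-parameter exponential families, and used an upper bound on the statistic to obtain a cost that is empirically constant. There are extensions to multivariate data \citep{Pish} and to autocorrelated data \citep{Fan}.

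Less is known for gradual changes. \citet{Liang} and \citet{Huang} prove first-order optimality when the post-change distribution evolves according to a model with an unknown parameter. Detectors based on isotonic regression, which assume only monotonicity, were proposed by \citet{CF} and \citet{FA}. We know of no asymptotic theory for their run lengths, and of no result giving the price of an unknown monotone shape.

In this paper we determine that price, including its leading constant, and show that it can be attained at constant cost per iteration (Theorem~\ref{thm:minimax}). We also find the run length and delay of the exact likelihood-ratio test (Theorem~\ref{thm:glr}). Its excess delay has the optimal order, but a strictly suboptimal constant. Finally, we show that Lorden's first-order bound is unattainable over gradual changes with no minimum size (Theorem~\ref{thm:small}). The starting point is the bound of \citet{Ward}, which we treat as a test statistic in its own right.

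\section{Background}

\subsection{Problem Statement}

We observe independent data $x_1,x_2,\ldots$ from the family
\[
f(x\mid\theta)=\exp\{\theta y(x)-\beta(\theta)\}f(x\mid0),\qquad\theta\in\Theta,
\]
where $\Theta$ is an open interval containing the known pre-change value $0$. The sufficient statistic $y$ is non-degenerate and centred, so $\beta(0)=\beta'(0)=0$ and $\beta''>0$. Gaussian, Poisson, Binomial and Gamma models can all be written in this way. Let $y_t=y(x_t)$ and $S_t=y_1+\cdots+y_t$. The Kullback--Leibler divergence of $f(\cdot\mid\theta)$ from $f(\cdot\mid0)$ is $K(\theta)=\theta\beta'(\theta)-\beta(\theta)$.

Fix $0\le a<b$ in $\Theta$. A \emph{drift} is any non-decreasing sequence $\vartheta=(\vartheta_1,\vartheta_2,\ldots)$ of positive numbers in $[a,b]$. Under $\PP_{\tau,\vartheta}$ the parameter is $0$ up to time $\tau\ge0$ and is $\vartheta_i$ at time $\tau+i$. Under $\PP_\infty$ there is no change.

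Drifts reveal themselves at different speeds, so we follow \citet{Pollak} and measure delay by the information used. Put $K_\vartheta(n)=\sum_{i=1}^nK(\vartheta_i)$, which is zero for $n\le0$. For a stopping time $N\geq1$, define
\[
D(N)=\sup_{\tau,\vartheta}\ \operatorname{ess\,sup}\ \E_{\tau,\vartheta}\big[K_\vartheta(N-\tau)\mid x_{1:\tau}\big],
\qquad
D^*(\gamma)=\inf\{D(N):\E_\infty N\ge\gamma\}.
\]
For an abrupt change of size $\theta$, this criterion is $K(\theta)$ times Lorden's delay. We write $L=\log\gamma$ and, when $a>0$,
\[
J=\int_a^b\sqrt{\beta''(\theta)/K(\theta)}\,d\theta.
\]
Arithmetic operations and evaluations of $\exp$, $\log$, $\beta$ and $(\beta')^{-1}$ are counted at unit cost.

\subsection{FOCuS and its upper bound}

The log-likelihood ratio curve for the observations in $(s,t]$ is
\[
\mathcal C_s^{(t)}(\theta)=\theta(S_t-S_s)-(t-s)\beta(\theta).
\]
Let $0=\tau_1<\cdots<\tau_{k+1}=T$ be the vertices of the greatest convex minorant of $(t,S_t)_{0\le t\le T}$. They divide the data into blocks with increasing means. When searching for an increase, FOCuS stores the curves of the blocks with positive mean. The bound of \citet{Ward}, evaluated after pruning, is
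\begin{equation}\label{eq:ward}
\max_{\tau<T}\ \sup_{\theta\ge0}\mathcal C_\tau^{(T)}(\theta)\le\sum_{i=1}^k\sup_{\theta\ge0}\mathcal C_{\tau_i}^{(\tau_{i+1})}(\theta).
\end{equation}
They use the right-hand side to avoid calculating the left-hand side.

\section{The Likelihood-Ratio Test for a Gradual Change}

For a non-empty set $A\subset\Theta$, let
\[
V_T(A)=\sup\Big\{\sum_{t=1}^T\big(\theta_ty_t-\beta(\theta_t)\big):\ \theta_1\le\cdots\le\theta_T,\ \theta_t\in A\Big\}.
\]
The log-likelihood ratio, maximised over all change times and drifts, and its stopping time are
\[
W_T=V_T(\{0\}\cup[a,b]),\qquad N_h=\inf\{T:W_T\ge h\}.
\]
The following form of the pool-adjacent-violators theorem \citep{Barlow} identifies the right-hand side of \eqref{eq:ward} as $V_T(\Theta\cap[0,\infty))$.

\begin{proposition}\label{prop:blocks}
We have $V_T(A)=\sum_{i=1}^k\sup_{\theta\in A}\mathcal C_{\tau_i}^{(\tau_{i+1})}(\theta)$. On every data sequence, Algorithm~\ref{alg:glr} calculates $W_1,\ldots,W_T$ exactly, using $T$ curve maximisations and fewer than $T$ merges.
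\end{proposition}
{\bf Proof:} See Appendix~\ref{app:blocks}.

\begin{algorithm}[ht]
\caption{Update of the gradual-change statistic at time $T$.}\label{alg:glr}
\begin{algorithmic}[1]
\Require $y_T$ and a stack of blocks, each with a length, a sum and a running total.
\State Push a block with length $1$ and sum $y_T$
\While{there is a block below the top one, with mean at least that of the top one}
\State Merge these two blocks
\EndWhile
\State $G\gets$ maximum of the curve of the top block over $\{0\}\cup[a,b]$
\State $W_T\gets G+{}$running total of the block below ($0$ if there is none)
\State Store $W_T$ as the running total of the top block; if $W_T=0$, empty the stack
\Ensure $W_T$ and the updated stack.
\end{algorithmic}
\end{algorithm}

Under the null, the blocks behave like the cycles of a random permutation. This fact goes back to \citet{Spitzer}, and was applied to tests against trend by \citet{BB}. It gives the null distribution exactly. Write $\ell_j=\mathcal C_0^{(j)}$ and $G_j(A)=\sup_{\theta\in A}\ell_j(\theta)$.

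\begin{proposition}\label{prop:law}
Let $A\subset\Theta\cap[0,\infty)$, and suppose each $g_j=\E_\infty e^{\lambda G_j(A)}$ is finite. Then the moments $u_n=\E_\infty e^{\lambda V_n(A)}$, with $u_0=1$, satisfy the power series identity
\begin{equation}\label{eq:gf}
\sum_{n\ge0}u_nq^n=\exp\Big(\sum_{j\ge1}g_jq^j/j\Big).
\end{equation}
If $a>0$, then under $\PP_\infty$ the statistic $W_T$ increases stochastically to a compound Poisson variable $W_\infty$. Its L\'evy measure on $(0,\infty)$ is $\Pi(dx)=\sum_jj^{-1}\PP_\infty\{G_j(\{0\}\cup[a,b])\in dx\}$.
\end{proposition}
{\bf Proof:} See Appendix~\ref{app:blocks}.

\medskip
The log moment generating function of $W_\infty$ grows like $J/\sqrt{2(1-\lambda)}$ as $\lambda\uparrow1$. This singularity determines the run length.

\begin{theorem}\label{thm:glr}
Let $a>0$. As $h\to\infty$,
\[
\log\E_\infty N_h=h-\tfrac32(J^2h)^{1/3}+O(\log h),\qquad D(N_h)=h+O(\log h).
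\]
Hence, with $\gamma=\E_\infty N_h$,
\[
D(N_h)=\log\gamma+\tfrac32(J^2\log\gamma)^{1/3}+O(\log\log\gamma).
\]
\end{theorem}
{\bf Proof:} See Appendix~\ref{app:glr}.

\section{A Minimax Detector}\label{sec:minimax}

We next ask how much of the second term is unavoidable. Write $I$ for mutual information and define
\begin{equation}\label{eq:kappa}
\kappa=\sup\frac{I(X;X+Z)}{(kv^2)^{1/3}}.
\end{equation}
The supremum is over $k\ge1$, $v>0$ and finitely-valued random vectors $X$ with $0\le X_1\le\cdots\le X_k\le v$. The vector $Z$ is standard Gaussian and independent of $X$. Thus $\kappa$ is an absolute constant.

\begin{proposition}\label{prop:kappa}
We have $0.42<\kappa\le9/8$.
\end{proposition}
{\bf Proof:} See Appendix~\ref{app:info}.

\begin{theorem}\label{thm:minimax}
Let $a>0$. For every one-parameter exponential family, as $\gamma\to\infty$,
\[
D^*(\gamma)=\log\gamma+(\kappa+o(1))(J^2\log\gamma)^{1/3}.
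\]
The detector $\widetilde N$ defined below has $\E_\infty\widetilde N\ge\gamma$ for large $\gamma$, and attains this expansion. After a set-up that does not involve the data, it processes any $T$ observations in at most $CT$ operations, with $C$ independent of $\gamma$.
\end{theorem}
{\bf Proof:} See Appendices~\ref{app:lower} and~\ref{app:upper}.

\medskip
Combining the last three results gives the following.

\begin{corollary}
For $a>0$, the ratio of the excess delay $D(N_h)-\log\gamma$ to the optimal excess $D^*(\gamma)-\log\gamma$ tends to $3/(2\kappa)\in[4/3,3.6)$. The limit does not depend on the family, $a$ or $b$.
\end{corollary}

Upper bounds on delay in terms of prediction regret appear in \citet{Cao} and \citet{Huang}. The cube root is also known, up to logarithmic factors, as the regret of online isotonic regression \citep{KKM}. Theorem~\ref{thm:minimax} requires the exact constant, in both directions, and at bounded cost.

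The detector maximises the likelihood where the drift rises quickly, and uses an optimal mixture where it rises slowly. Set
\[
U=\lceil\sqrt{\log L}\,\rceil,\quad m=\lceil L^{1/3}U^{-1/4}\rceil,\quad\Delta=\frac{b-a}m,\quad s_j=a+j\Delta,\quad\sigma=\frac2{Um^2}.
\]
Divide time into \emph{batches} of $m$ observations and \emph{epochs} of $m$ batches. For $0\le j<m$ and $1\le r\le U$, a \emph{template} is a non-decreasing parameter sequence on $r$ epochs that is constant on each epoch and takes values in $\{s_j+i\Delta/U:0\le i\le U\}$. There are at most $4^U$ templates for each $(j,r)$. Let $Q_{j,r}$ be the mixture of their laws under a prior that maximises the mutual information between template and data. Finding these priors is the set-up.

Let $q_{j,r}(T)$ be $\log(dQ_{j,r}/d\PP_\infty)$ evaluated on the last $r$ epochs. Put $F_j(0)=0$ and $F_{-1}(T)=0$. When $T$ ends a batch, calculate for $j=0,\ldots,m-1$
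\begin{equation}\label{eq:rec}
F_j(T)=\max\left\{\begin{array}{l}
F_{j-1}(T),\\[2pt]
F_j(T-m)+\mathcal C_{T-m}^{(T)}(s_j)-\sigma m,\\[2pt]
\max_r\big[F_j(T-rm^2)+q_{j,r}(T)-2\log U-\sigma rm^2\big].
\end{array}\right.
\end{equation}
The last line is used only when $T$ ends an epoch, and ranges over $r\le\min(U,T/m^2)$. Let $Y_T=F_{m-1}(T)$. The detector $\widetilde N$ stops at the first batch end at which
\[
Y_T\ge\tilde h:=L+mU^{1/8}.
\]
The first two lines of \eqref{eq:rec} cost $O(m)$ per batch. The likelihood of a template depends only on the epoch sums, so the last line costs $O(mU^24^U)=o(m^2)$ per epoch. This proves the claim about cost.

\section{Changes with No Minimum Size}

The integral $J$ diverges as $a\downarrow0$. At $a=0$, the price of the unknown shape moves into the leading term.

\begin{theorem}\label{thm:small}
Let $a=0$.
\begin{enumerate}
\item[(i)] As $h\to\infty$, $\log\E_\infty N_h\sim h/2$. The same holds if $W_T$ is replaced by the right-hand side of \eqref{eq:ward}.
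\item[(ii)] With $\gamma=\E_\infty N_h$, we have $D(N_h)\sim2\log\gamma$.
\item[(iii)] We have $\liminf_{\gamma\to\infty}D^*(\gamma)/\log\gamma>1$.
\end{enumerate}
\end{theorem}
{\bf Proof:} See Appendix~\ref{app:small} for (i) and (ii), and Appendix~\ref{app:lower} for (iii).

\medskip
The factor $2$ is again the same for every family. Each time scale contributes to $W_T$, and nearby values of $T$ share their long scales, so the statistic behaves like a branching random walk.

Part (i) does not conflict with the success of \eqref{eq:ward} as a screening device. Equation \eqref{eq:growth} below, with $\lambda=1/2$, shows that at any given time $T\le e^h$ the bound exceeds a large threshold $h$ with null probability at most $e^{-h/4}$.

\section{A Gaussian Example}

For a change in mean in Gaussian data with unit variance, $K(\theta)=\theta^2/2$ and $J=\sqrt2\log(b/a)$. The excess delay of the likelihood-ratio test is then asymptotically $3\cdot2^{-2/3}\{\log(b/a)\}^{2/3}(\log\gamma)^{1/3}$, so it grows very slowly as the range is widened.

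For this model Appendix~\ref{app:glr} also gives a non-asymptotic bound. For all $h>0$ and $0<z<1$,
\begin{equation}\label{eq:gauss}
\E_\infty N_h\ge\frac z2\exp\big\{(1-z)h-z^{-1/2}\log(b/a)\big\}.
\end{equation}
This gives conservative thresholds without simulation. For example, when $b/a=8$, taking $z=0.15$ shows that $h=23$ guarantees an average run length of at least $10^5$.

\section{Discussion}

We have found the minimax delay for gradual changes to second order, and shown that a constant cost per iteration is enough to attain it. The family enters only through $J$. This is a statistical counterpart of the finding of \citet{Ward} that pruning does not depend on the family.

The error terms for $\widetilde N$ decay very slowly, and we have not compared the two detectors numerically. At realistic run lengths Algorithm~\ref{alg:glr} is the natural one to use. We have not found a closed form for $\kappa$, and for $a=0$ we only place the first-order constant in $(1,2]$. All our results assume independent observations and a known pre-change parameter.

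\newpage
\appendix
\section*{Appendices}
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the family, on $a$ and $b$, and on quantities that are declared fixed. We write $\PP_\theta$ for the law of independent data with parameter, or parameter sequence, $\theta$. Given $\tau$ and $\vartheta$, let
\[
\Lambda_n=\sum_{i=1}^n\big(\vartheta_iy_{\tau+i}-\beta(\vartheta_i)\big).
\]
Under $\PP_{\tau,\vartheta}$ the $i$th increment has mean $K(\vartheta_i)$ and second moment at most $CK(\vartheta_i)$, because $K(\theta)\asymp\theta^2$ on $[0,b]$. The increments have uniformly bounded moment generating functions near zero. For bounded stopping times $R$ we have Wald's identity $\E\Lambda_R=\E K_\vartheta(R)$.

We use two simple facts about run lengths. First, if at each time a statistic reaches its threshold with null probability at most $p$, then
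\begin{equation}\label{eq:arl1}
\E_\infty N\ge\sum_{t\ge0}(1-tp)^+\ge1/(2p).
\end{equation}
Second, $W_T$ is at least the same statistic calculated from any final segment of the data. Using independent segments of length $n$,
\begin{equation}\label{eq:arl2}
\E_\infty N_h\le n/\PP_\infty(N_h\le n).
\end{equation}

\subsection{Blocks and the null distribution}\label{app:blocks}

{\bf Proof of Proposition~\ref{prop:blocks}.} Take any division into blocks with non-decreasing means such that, on each block, the walk lies on or above its chord. In a block with mean $\bar y$, every final segment has mean at most $\bar y$. Summation by parts gives $\sum\theta_t(y_t-\bar y)\le0$ over the block, for any non-decreasing $(\theta_t)$. The block therefore contributes at most $\sum(\theta_t\bar y-\beta(\theta_t))$, which is at most the supremum of its curve over $A$.

Conversely, for finite $A$ the largest maximiser of $\theta\bar y-\beta(\theta)$ is non-decreasing in $\bar y$. So the blockwise maximisers form an admissible sequence. For general $A$, take the supremum over finite subsets.

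Algorithm~\ref{alg:glr} maintains these blocks. Each iteration adds one block and each merge removes one. Finally, let $W'$ be the statistic for the data in $(T,T']$. Then $W'\le W_{T'}\le W_T+W'$, so the past can be dropped when $W_T=0$. \hfill$\square$

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:law}.} We use Theorem~1 of \citet{AP}, applied to $-y$. Take the cycle lengths of a uniform permutation of $n$ items, and draw independent pieces of the random walk with those lengths. Shift each piece cyclically so that it lies on or above its chord, and arrange the pieces by increasing mean, breaking ties uniformly. The theorem states that the result has the law of the original walk.

By the previous proof, $V_n(A)$ is distributed as a sum, over the cycles, of independent copies of $G_j(A)$, where $j$ is the cycle length. The probability of having $k_j$ cycles of length $j$ for each $j$ is $\prod_j1/(j^{k_j}k_j!)$. Summing over $(k_j)$ gives \eqref{eq:gf}.

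Now let $a>0$, and let $W_T^\circ$ be the statistic for the reversed data $y_T,\ldots,y_1$. It has the law of $W_T$ and increases with $T$; call the limit $W_\infty$. A block contributes only if its mean exceeds $\beta(a)/a$. If $W_n^\circ>W_T^\circ$, the contributing blocks of $W_n^\circ$ must have total length $j>T$, and then $S_j>j\beta(a)/a$. By Chernoff's bound,
\begin{equation}\label{eq:couple}
\PP_\infty(W_T^\circ\ne W_\infty)\le Ce^{-cT}.
\end{equation}
The same bound shows that $\Pi$ is finite. For $\lambda<0$, multiply \eqref{eq:gf} by $1-q$ and let $q\uparrow1$. This gives $\log\E e^{\lambda W_\infty}=\sum_j(g_j-1)/j=\int(e^{\lambda x}-1)\Pi(dx)$. \hfill$\square$

\subsection{Run length and delay of the likelihood-ratio test}\label{app:glr}

We prove Theorem~\ref{thm:glr}. As $\ell_j$ is concave, for $\lambda>0$ we have
\begin{equation}\label{eq:ftc}
e^{\lambda G_j([s,s'])}=e^{\lambda\ell_j(s)}+\lambda\int_s^{s'}\ell_j'(\theta)^+e^{\lambda\ell_j(\theta)}\,d\theta.
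\end{equation}

\paragraph{The singularity.} Let $\lambda=1-z$ and $\Phi(z)=\log\E e^{\lambda W_\infty}=\sum_j(g_j-1)/j$, where $A=\{0\}\cup[a,b]$. We claim that, as $z\downarrow0$,
\begin{equation}\label{eq:Phi}
\Phi(z)=J/\sqrt{2z}+O(\log(1/z)).
\end{equation}
If $\ell_j(a)<0$, then $\ell_j'<0$ on $[a,b]$, since $\ell_j(0)=0$. So \eqref{eq:ftc} gives
\begin{equation}\label{eq:gj}
g_j-1=\E_\infty\big(e^{\lambda\ell_j(a)}-1\big)^++\lambda\int_a^b\E_\infty\big[\ell_j'(\theta)^+e^{\lambda\ell_j(\theta)}\big]d\theta.
\end{equation}
The first term is at most $\exp[j\{\beta(\lambda a)-\lambda\beta(a)\}]\le e^{-czj}$, and contributes $O(\log(1/z))$ to $\Phi$.

For the second, put $\xi=S_j-j\beta'(\theta)$, so that $\ell_j'(\theta)=\xi$ and $\ell_j(\theta)=jK(\theta)+\theta\xi$. Changing measure, the integrand is
\begin{equation}\label{eq:tilt}
e^{-zjK(\theta)}\E_\theta\big[\xi^+e^{-z\theta\xi}\big]
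=e^{-zjK(\theta)}\Big\{\sqrt{j\beta''(\theta)/2\pi}+O(1)+O(zj)\Big\},
\end{equation}
uniformly on $[a,b]$. Here we used $0\le\xi^+(1-e^{-z\theta\xi})\le z\theta\xi^2$, and the $L^1$ Berry--Esseen bound to approximate $\E_\theta\xi^+$. Divide by $j$ and sum, using $\sum_jj^{-1/2}e^{-xj}=\sqrt{\pi/x}+O(1)$. The result is $\{\beta''(\theta)/(2zK(\theta))\}^{1/2}+O(\log(1/z))$, and integrating proves \eqref{eq:Phi}.

\paragraph{Lower bound on the run length.} Put
\[
\omega=\min_{z>0}\big\{zh+J/\sqrt{2z}\big\}=\tfrac32(J^2h)^{1/3}.
\]
The minimiser is of order $h^{-2/3}$. For every $T$ we have $\PP_\infty(W_T\ge h)\le\exp\{\Phi(z)-(1-z)h\}$. So \eqref{eq:arl1} gives $\log\E_\infty N_h\ge h-\omega-O(\log h)$.

The same argument proves \eqref{eq:gauss}. By the proof of Proposition~\ref{prop:law} with $A=\{0,a\}$, the first term of \eqref{eq:gj} contributes $\log\E_\infty\exp\{\lambda\sup_{j\ge0}\ell_j(a)\}$ to $\Phi$. By Ville's inequality the supremum exceeds $x$ with probability at most $e^{-x}$, so this contribution is at most $\log(1/z)$. In the Gaussian case the left side of \eqref{eq:tilt} is at most $e^{-zj\theta^2/2}\sqrt{j/2\pi}$. Hence $\Phi(z)\le\log(1/z)+z^{-1/2}\log(b/a)$ for $0<z<1$.

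\paragraph{Upper bound on the run length.} Let $\mu_k(z)=(-1)^k\Phi^{(k)}(z)=\int x^ke^{(1-z)x}\Pi(dx)$. These functions are monotone. Repeated use of the monotone density theorem in \eqref{eq:Phi} therefore gives $\mu_k(z)\asymp z^{-k-1/2}$ for $k=1,2,3$. Choose $z$ with $\mu_1(z)=h$, so that $z\asymp h^{-2/3}$.

Tilt the law of $W_\infty$ by $e^{(1-z)W_\infty-\Phi(z)}$. The tilted law is compound Poisson, with mean $h$ and variance $\mu_2$. Its distribution function is within $C\mu_3/\mu_2^{3/2}=O(z^{1/4})$ of the matching Gaussian one. This is the Berry--Esseen theorem, applied to a division into $k$ i.i.d.\ summands with $k\to\infty$.

For a fixed $B$ and small $z$, the Gaussian mass of $(h-B/z,h]$ is at least $cBz^{1/4}$, with $c$ independent of $B$. So if $B$ is large enough, the tilted mass is at least $z^{1/4}$. Removing the tilt,
\[
\E e^{W_\infty\wedge h}\ge z^{1/4}e^{\Phi(z)+zh-B}\ge e^{\omega-O(\log h)}.
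\]
By \eqref{eq:couple}, the last bound also holds for $\E_\infty e^{W_n\wedge h}$ if $n=\lceil C_1h\rceil$ and $C_1$ is large.

Suppose $W_n=w<h$. Extending the best sequence by the value $b$ gives $W_{n+k}\ge w+\mathcal C_n^{(n+k)}(b)$. Let $R$ be the first $k$ at which the right side reaches $h$. Under $\PP_b$ the mean overshoot is at most $C$, uniformly in the level \citep{Lorden70}, and $\E_bR\le(h+C)/K(b)$. So, for large $C_1$, with $\PP_b$-probability at least $1/2$ we have $R\le n$ and an overshoot of at most $4C$. Changing measure gives $\PP_\infty(R\le n)\ge ce^{w-h}$. Therefore
\[
\PP_\infty(N_h\le2n)\ge ce^{-h}\E_\infty e^{W_n\wedge h},
\]
and \eqref{eq:arl2} gives $\log\E_\infty N_h\le h-\omega+O(\log h)$.

\paragraph{The delay.} Here we also allow $a=0$. Let $R=\inf\{n:\Lambda_n\ge h\}$. Then $N_h-\tau\le R$, and $R$ is independent of the pre-change data. The overshoot is at most the root of the sum of the squared increments. So $x=\E K_\vartheta(R\wedge n)$ satisfies $x\le h+\sqrt{Cx}$ for every $n$, and
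\begin{equation}\label{eq:Dup}
D(N_h)\le h+O(\sqrt h).
\end{equation}
If $a>0$, then $\E R=O(h)$. For a small fixed $\delta>0$, Jensen's inequality bounds the mean of the largest increment up to time $R$ by
\[
\delta^{-1}\log\E\sum_{i\le R}e^{\delta(\Lambda_i-\Lambda_{i-1})}=O(\log h).
\]
Hence $D(N_h)\le h+O(\log h)$ when $a>0$.

For a lower bound, take $\tau=0$ and $\vartheta\equiv b$, so that $\E_bN_h=O(h)$. For any non-decreasing $(\theta_t)$ in $[0,b]$,
\[
\sum_{t\le n}(\theta_ty_t-\beta(\theta_t))-\Lambda_n
=\int_0^b\sum_{t\le n:\,\theta_t<\theta}(\beta'(\theta)-y_t)\,d\theta
\le\int_0^b\max_{0\le k\le n}\big(k\beta'(\theta)-S_k\big)d\theta.
\]
Take $n=N_h$. The mean of the last integrand is at most $C\sqrt h$, by Doob's inequality for $k\beta'(b)-S_k$. It is also at most $C/(b-\theta)$, since a random walk with step mean $-\mu<0$ and step variance $v$ has expected supremum at most $v/(2\mu)$ \citep{Kingman}. Thus $\E_b(W_{N_h}-\Lambda_{N_h})\le O(\log h)$, and
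\begin{equation}\label{eq:Dlow}
D(N_h)\ge\E_b\Lambda_{N_h}\ge h-O(\log h).
\end{equation}
The last display of Theorem~\ref{thm:glr} follows by eliminating $h$. \hfill$\square$

\subsection{The information in a monotone sequence}\label{app:info}

The first lemma bounds the normalising constant of the maximised likelihood \citep{Shtarkov}.

\begin{lemma}\label{lem:box}
If $[s,s+\Delta]\subset[0,b]$, then $\log\E_\infty e^{V_n([s,s+\Delta])}\le C(n\Delta^2)^{1/3}$. For Gaussian data with unit variance we can take $C=3/2$, for any $b$.
\end{lemma}
{\bf Proof.} With $\lambda=1$, equation \eqref{eq:ftc} gives
\[
g_j=1+\int_s^{s+\Delta}\E_\theta(S_j-j\beta'(\theta))^+d\theta\le1+c_0\Delta\sqrt j,
\]
where $c_0=(2\pi)^{-1/2}$ in the Gaussian case. Extending the best sequence by the value $s+\Delta$ shows that $u_n$ is non-decreasing. So, with $q=e^{-z}$,
\[
u_nq^n\le(1-q)\sum_ku_kq^k=\exp\Big\{\sum_j(g_j-1)q^j/j\Big\}\le\exp\big(c_0\Delta\sqrt{\pi/z}\big).
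\]
Optimising over $z>0$ gives $\log u_n\le3(\pi c_0^2n\Delta^2/4)^{1/3}$. \hfill$\square$

\medskip
The next lemma is the reason that $\kappa$ does not depend on the family. It uses Lindeberg's replacement method, which \citet{KM} applied to other information quantities.

\begin{lemma}\label{lem:gauss}
Let $\theta=(\theta_1,\ldots,\theta_n)$ be a finitely-valued random vector with entries in $[s,s+\Delta]\subset[0,b]$. Given $\theta$, let $y_{1:n}$ have law $\PP_\theta$. Let $y_t'=\sqrt{\beta''(s)}(\theta_t-s)+Z_t$, with independent standard Gaussian noise $Z_t$. For all $\Delta$ below a constant,
\[
|I(\theta;y_{1:n})-I(\theta;y'_{1:n})|\le Cn\Delta^3.
\]
\end{lemma}
{\bf Proof.} First let $n=1$. Write $\bar\theta=\E\theta$ and let $Q$ be the marginal law of $y_1$. Then
\[
I(\theta;y_1)=\E\,\KL(\PP_\theta\|\PP_{\bar\theta})-\KL(Q\|\PP_{\bar\theta}).
\]
The first term is $\frac12\beta''(s)\operatorname{Var}\theta+O(\Delta^3)$. Let $\theta'$ be an independent copy of $\theta$. The second term is at most
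\[
\chi^2(Q\|\PP_{\bar\theta})=\E\exp\{\beta(\theta+\theta'-\bar\theta)+\beta(\bar\theta)-\beta(\theta)-\beta(\theta')\}-1.
\]
The exponent is $\beta''(\bar\theta)(\theta-\bar\theta)(\theta'-\bar\theta)+O(\Delta^3)$, so this is $O(\Delta^3)$. Thus $I(\theta;y_1)=\frac12\beta''(s)\operatorname{Var}\theta+O(\Delta^3)$, uniformly over priors. The same calculation gives the same expansion for $y_1'$.

For general $n$, replace $y_t$ by $y_t'$ one coordinate at a time. If $H$ denotes the other coordinates, then $I(\theta;y_t,H)=I(\theta;H)+I(\theta_t;y_t\mid H)$, and likewise for $y'_t$. Applying the case $n=1$ to the law of $\theta_t$ given $H$ shows that each replacement changes the information by $O(\Delta^3)$. \hfill$\square$

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:kappa}.} Take $X$ as in \eqref{eq:kappa}. Let $Y=\sqrt tX+Z$ and $I(t)=I(X;Y)$. Let $V=V_k([0,\sqrt tv])$ be the Gaussian statistic for the data $Y$. It is attained at the projection $\hat x$ of $Y$ onto the convex set of admissible sequences. So $V$ exceeds the log-likelihood ratio at $\sqrt tX$ by
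\[
\tfrac12\|Y-\sqrt tX\|^2-\tfrac12\|Y-\hat x\|^2\ge\tfrac12\|\hat x-\sqrt tX\|^2.
\]
The mean of the right side is at least $tI'(t)$, because $I'(t)=\frac12\E\|X-\E(X\mid Y)\|^2$ \citep{GSV}.

For any law $Q$ we have $I(t)\le\E\,\KL(\PP_{\sqrt tX}\|Q)$. Choose $dQ/d\PP_\infty\propto e^V$. Lemma~\ref{lem:box} then gives
\[
I(t)+tI'(t)\le\tfrac32(tkv^2)^{1/3}.
\]
Integrating over $0<t<1$ yields $I(1)\le\frac98(kv^2)^{1/3}$.

For the lower bound, let $X$ be uniform on $\{0\le x_1\le\cdots\le x_k\le v\}$, which has volume $v^k/k!$. The entropy power inequality gives
\[
I(X;X+Z)\ge\frac k2\log\Big(1+\frac{v^2}{2\pi e\,(k!)^{2/k}}\Big).
\]
Mutual information is lower semicontinuous under weak convergence, so finitely-valued approximations come arbitrarily close to this bound. Take $v^2=32\pi k^2/e$ and let $k\to\infty$. We obtain $\kappa\ge\frac12(e/32\pi)^{1/3}\log17>0.42$. \hfill$\square$

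\subsection{Lower bounds for all detectors}\label{app:lower}

\begin{lemma}\label{lem:lower}
Fix $\varepsilon\in(0,1)$. Let $\gamma^{-1/8}\le a'\le b$ and $L'=\log(\gamma a'^2)$. Take a prior on $M$ drifts, each with values in $[a',b]$ and with $K_\vartheta(n)\le(1-\varepsilon)L'$. Let $I_n$ be the mutual information between the drift and the first $n$ post-change observations. Then, for large $\gamma$,
\[
D^*(\gamma)\ge L'+I_n-O(\log L+L^{-1}\log M).
\]
\end{lemma}
{\bf Proof.} Let $\E_\infty N\ge\gamma$. As $I_n\le\max_\vartheta K_\vartheta(n)\le L'$, we may assume that $D(N)\le3L$. Put $n_1=\lceil L^2/K(a')\rceil\ge n$ and $\alpha=n_1/\gamma$. Then $\log(1/\alpha)=L'+O(\log L)$.

As in \citet{Lai}, there is a $\tau$ with $\PP_\infty(N>\tau)>0$ and $\PP_\infty(N\le\tau+n_1\mid N>\tau)\le\alpha$. Otherwise we would have $\E_\infty N<n_1\sum_{k\ge0}(1-\alpha)^k=\gamma$. Condition all laws on $N>\tau$, an event that depends only on pre-change data. Let $R=N-\tau$, let $\mathcal G_k$ be generated by $x_{1:\tau+k}$, and let $\bar\PP$ be the mixture of the $\PP_{\tau,\vartheta}$ over the prior.

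On $\mathcal G_{R\wedge n_1}$, the divergence of $\PP_{\tau,\vartheta}$ from $\PP_\infty$ is $\E K_\vartheta(R\wedge n_1)$. Averaging over the prior,
\begin{equation}\label{eq:split}
D(N)\ge I(\vartheta;\mathcal G_{R\wedge n_1})+\KL(\bar\PP\|\PP_\infty)\big|_{\mathcal G_{R\wedge n_1}}.
\end{equation}
By Markov's inequality, $\bar\PP(R>n_1)\le3/L$. Data processing with the event $\{R\le n_1\}$ shows that the last term in \eqref{eq:split} is at least
\[
(1-3/L)\log(1/\alpha)-\log2\ge L'-O(\log L).
\]

For the other term, a change of measure and Kolmogorov's inequality give
\[
\PP_{\tau,\vartheta}(R<n)\le\alpha e^{(1-\varepsilon/2)L'}+\PP_{\tau,\vartheta}\Big(\max_{k\le n}\Lambda_k>(1-\varepsilon/2)L'\Big)=O(1/L).
\]
On $\{R\ge n\}$ the field $\mathcal G_n$ adds nothing to $\mathcal G_{R\wedge n}$. On $\{R<n\}$ it adds at most $\log M$ units of information about $\vartheta$. Therefore
\[
I(\vartheta;\mathcal G_{R\wedge n_1})\ge I(\vartheta;\mathcal G_{R\wedge n})\ge I_n-O(L^{-1}\log M).
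\]
Substituting both bounds into \eqref{eq:split} proves the lemma. \hfill$\square$

\medskip\noindent
{\bf Proof of the lower bound in Theorem~\ref{thm:minimax}.} Fix $\varepsilon\in(0,1/2)$, and fix $k$, $v$ and $X$ as in \eqref{eq:kappa}. For this proof only, put
\[
m=\big\lfloor\{(1-2\varepsilon)J^2L/(kv^2)\}^{1/3}\big\rfloor,
\]
and divide $[a,b]$ into $m$ cells $[s_j,s_j+\Delta_j]$ that contribute equally to $J$. Uniformly in $j$, we have $\beta''(s_j)\Delta_j^2\sim J^2K(s_j)/m^2$. Let $w_j=\lceil v^2/(\beta''(s_j)\Delta_j^2)\rceil$.

Draw independent copies $X^{(j)}$ of $X$. The random drift visits the cells in order. In cell $j$, for $i=1,\ldots,k$ in turn, it spends $w_j$ steps at
\[
s_j+X_i^{(j)}/\sqrt{w_j\beta''(s_j)}\ \in[s_j,s_j+\Delta_j].
\]
After these $n=k\sum_jw_j$ steps it equals $b$. Uniformly over the resulting drifts,
\[
K_\vartheta(n)\sim kv^2m^3/J^2\sim(1-2\varepsilon)L.
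\]
Also $\log M=O(m)$.

The cells are independent. In the Gaussian experiment of Lemma~\ref{lem:gauss} for cell $j$, the $k$ standardised sums are sufficient and are distributed as $X+Z$. Hence $I_n=mI(X;X+Z)+O(n/m^3)$, and the error is $O(1)$. Lemma~\ref{lem:lower} with $a'=a$ gives
\[
\liminf_{\gamma\to\infty}\frac{D^*(\gamma)-L}{(J^2L)^{1/3}}\ge(1-2\varepsilon)^{1/3}\frac{I(X;X+Z)}{(kv^2)^{1/3}}.
\]
Let $\varepsilon\downarrow0$ and take the supremum over $k$, $v$ and $X$. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:small}(iii).} Take a small $\eta>0$; the constants $c$ and $C$ here do not depend on it. Put $m=\lfloor\eta^3L\rfloor$ and $s_j=be^{-(m-j)\eta}$. For $j=0,\ldots,m-1$ in turn, the drift spends $\lceil(s_{j+1}-s_j)^{-2}\rceil$ steps at either $s_j$ or $s_{j+1}$, chosen by an independent fair coin. After these $n$ steps it equals $b$.

With $a'=s_0$ we have $L'=L-2m\eta+O(1)$. Each stage carries information at most $C/\eta^2$, so $K_\vartheta(n)\le C\eta L\le L'/2$. By Lemma~\ref{lem:gauss}, the mutual information between a coin and its stage is within $C\eta$ of that for two unit-variance Gaussians whose means differ by at least $\min_{[0,b]}\sqrt{\beta''}$. So $I_n\ge cm$. As $\log M=O(L)$, Lemma~\ref{lem:lower} gives
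\[
D^*(\gamma)\ge L+(c-2\eta)m-O(\log L).
\]
Any sufficiently small $\eta<c/2$ proves the claim. \hfill$\square$

\subsection{Run length and delay of the minimax detector}\label{app:upper}

We return to the notation of Section~\ref{sec:minimax}. Note that $m\log U$, $mU^{1/8}$ and $L/(m^2U^{2/3})$ are all $o(L^{1/3})$.

Call a stretch of $r\le U$ whole epochs a \emph{patch}. A \emph{path} ending at $T$ starts at a multiple $\tau'$ of $m$. It divides $(\tau',T]$ into batches and patches, and gives these pieces non-decreasing labels in $\{0,\ldots,m-1\}$. A batch with label $j$ scores its curve at $s_j$. A patch with label $j$ scores $q_{j,r}-2\log U$. The score of the path is the total, less $\sigma(T-\tau')$. Unrolling \eqref{eq:rec} shows that $Y_T$ is the best score, where the empty path scores $0$.

\paragraph{Run length.} Consider the paths that end at $T$ and meet $\rho\ge1$ epochs. Group them by their start, by the positions of their patches, and by the labels $j_1\le\cdots\le j_\rho$ of the last piece that meets each epoch. Put $j_0=0$.

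Within a group, the score on an unpatched epoch $i$ is at most the statistic $V([s_{j_{i-1}},s_{j_i}])$ of at most $m^2$ observations. By Lemma~\ref{lem:box}, its exponential has null mean at most $e^{C(j_i-j_{i-1})}$. Each $e^{q_{j,r}}$ has null mean $1$, and all these factors are independent. Also $T-\tau'\ge(\rho-2)m^2$. So, for a group with $p$ patches, the exponential of the best score has mean at most
\[
e^{Cm+4}\,U^{-2p}e^{-2\rho/U}.
\]
For given $\rho$ there are at most $m$ starts and $\binom{\rho+m-1}\rho$ label sequences. Each epoch begins either no patch or a patch of one of $U$ lengths. So the sum of $U^{-2p}$ over patch positions is at most $(1+1/U)^\rho\le e^{\rho/U}$. Therefore
\[
\E_\infty e^{Y_T}\le1+me^{Cm+4}\sum_{\rho\ge0}\binom{\rho+m-1}\rho e^{-\rho/U}
=1+\frac{me^{Cm+4}}{(1-e^{-1/U})^m}=e^{O(m\log U)}.
\]
As $\log U=o(U^{1/8})$, for large $\gamma$ we have $\PP_\infty(Y_T\ge\tilde h)\le1/(2\gamma)$. Then \eqref{eq:arl1} gives $\E_\infty\widetilde N\ge\gamma$.

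\paragraph{The loss on one patch.} We claim that every non-decreasing sequence $\theta$ of length $n=rm^2$ in $[s_j,s_{j+1}]$ satisfies
\begin{equation}\label{eq:patch}
\KL(\PP_\theta\|Q_{j,r})\le\kappa\big(n\beta''(s_j)\Delta^2\big)^{1/3}+C.
\end{equation}
For a finite family of laws, the mixture under an information-maximising prior has divergence from each member at most the maximal mutual information. This is the redundancy--capacity theorem; see \citet{Haussler}. For templates, \eqref{eq:patch} therefore follows from Lemma~\ref{lem:gauss} and \eqref{eq:kappa}, since $n\Delta^3=O(U/m)$.

For general $\theta$, form a template $\theta^\circ\le\theta$ by rounding down the first value in each epoch. Then
\[
\sum_t(\theta_t-\theta_t^\circ)\le m^2\Delta+n\Delta/U\le2m^2\Delta.
\]
All templates are at least $s_j$, so $\log(dQ_{j,r}/d\PP_{s_j})$ is non-decreasing in each $y_t$. The family is stochastically increasing, so this function has at least as large a mean under $\PP_\theta$ as under $\PP_{\theta^\circ}$. Hence
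\[
\KL(\PP_\theta\|Q_{j,r})-\KL(\PP_{\theta^\circ}\|Q_{j,r})
\le\KL(\PP_\theta\|\PP_{s_j})-\KL(\PP_{\theta^\circ}\|\PP_{s_j}).
\]
The derivative of $\KL(\PP_\theta\|\PP_{s_j})$ in $\theta_t$ is $(\theta_t-s_j)\beta''(\theta_t)\le C\Delta$. So the right side is at most $Cm^2\Delta^2=O(1)$, which proves \eqref{eq:patch}.

\paragraph{A path that follows the drift.} Take any $\tau$ and $\vartheta$; all the bounds below are uniform in both. Write $\theta_t=\vartheta_{t-\tau}$. Let $\tau'$ be the first multiple of $m$ that is at least $\tau$. Let $T^*$ be the first multiple of $m$ with $K_\vartheta(T^*-\tau)\ge L+L^{2/3}$. Then $T^*-\tau\asymp L$ and $K_\vartheta(T^*-\tau)\sim L$.

Call $[s_j,s_{j+1})$ cell $j$, and include $b$ in the last cell. Label each batch after $\tau'$ by the cell $j$ of its first parameter, and put $\theta_t'=s_j$ on that batch. The difference $\theta_t-\theta_t'$ is at most $\Delta$ plus the rise of $\theta$ within the batch. These rises sum to at most $b-a$. So, for any finite set $E$ of times after $\tau'$,
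\begin{equation}\label{eq:round}
\sum_{t\in E}(\theta_t-\theta_t')^2\le C(|E|/m^2+m).
\end{equation}
The mean and variance of $\zeta_t=\log\{f(x_t\mid\theta_t)/f(x_t\mid\theta_t')\}$ both lie between $0$ and $C(\theta_t-\theta_t')^2$.

Call an epoch \emph{flat} if it lies in $(\tau',T^*]$ and $\theta$ stays in one cell throughout it. At most $m+1$ other epochs meet $(\tau',T^*]$. The flat epochs of cell $j$ are consecutive. Cut them into full patches of $U$ epochs, and at most one shorter patch of $n_j\ge0$ observations, all with label $j$.

For a multiple $T$ of $m$ in $[\tau',T^*]$, take the path from $\tau'$ that uses those patches that are complete by time $T$, and uses labelled batches elsewhere. Its score $Y_T'\le Y_T$ depends only on post-change data. For a patch $B$, let $\xi_B=\log(d\PP_\theta/dQ_{j,r})$, evaluated on $B$. Then
\begin{equation}\label{eq:loss}
\Lambda_{T-\tau}-Y_T'=\Lambda_{\tau'-\tau}+\sigma(T-\tau')+\sum_{t\in E_T}\zeta_t+\sum_{B\text{ complete by }T}(\xi_B+2\log U),
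\end{equation}
where $E_T$ is the set of times covered by batches. Let $\Gamma$ be the maximum of \eqref{eq:loss} over these $T$. We bound $\E\Gamma$ term by term.

The first two terms contribute $O(m)+O(L/(Um^2))$.

For the third, $|E_T|\le(m+1+U)m^2$, so by \eqref{eq:round} the means sum to $O(m)$. The set $E_T$ consists of the times in $(\tau',T]$ that lie in no patch, together with at most one interval. The centred sum is therefore a partial sum of one fixed independent sequence, plus a difference of two partial sums of another. By Doob's inequality and \eqref{eq:round}, its maximum has mean $O((L/m^2+m)^{1/2})$.

For the fourth, the $\xi_B$ are independent and $\E e^{-\xi_B}=1$. Apply Ville's inequality to the patches in reverse order. It shows that the maximum of $-\sum\xi_B$ over final segments of patches has mean at most $1$. So this term contributes at most $1+\sum_B(\E\xi_B+2\log U)$, where the sum is over all patches.

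There are $O(L/(Um^2))$ full patches. By \eqref{eq:patch} each contributes $O(U^{1/3})$, so together they contribute $o(L^{1/3})$. The shorter patches contribute $O(m\log U)$ plus, by H\"older's inequality,
\[
\kappa\sum_j\big(n_j\beta''(s_j)\Delta^2\big)^{1/3}
\le\kappa\Big(\sum_jn_jK(s_j)\Big)^{1/3}\Big(\sum_j\Delta\sqrt{\beta''(s_j)/K(s_j)}\Big)^{2/3}.
\]
The first sum on the right is at most $K_\vartheta(T^*-\tau)\sim L$, and the second tends to $J$. Altogether,
\begin{equation}\label{eq:Gamma}
\E\Gamma\le(\kappa+o(1))(J^2L)^{1/3}.
\end{equation}

\paragraph{The delay.} Let $R$ be the first batch end in $(\tau',T^*]$ with $Y_T'\ge\tilde h$, or $T^*$ if there is none. Then $\widetilde N\wedge T^*\le R$ and $Y'_{R-m}<\tilde h$. So $\Lambda_{R-\tau}$ is at most $\tilde h+\Gamma$ plus the largest increment of $\Lambda$ over a batch in $(\tau',T^*]$. By the exponential moment argument of Appendix~\ref{app:glr}, that increment has mean $O(m+\log L)$. Wald's identity and \eqref{eq:Gamma} give
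\[
\E K_\vartheta(R-\tau)\le L+(\kappa+o(1))(J^2L)^{1/3}.
\]

It remains to control the time after $T^*$. Let $T\ge T^*$ be a batch end and put $n=T-\tau\ge cL$. Use the path from $\tau'$ that consists only of labelled batches. By \eqref{eq:round}, its score has mean at least $K_\vartheta(n)-C(n/m^2+m)$. As $K_\vartheta(n)\ge L+L^{2/3}$, we have
\[
K_\vartheta(n)-L\ge\tfrac12L^{-1/3}K_\vartheta(n)\ge\tfrac12K(a)nL^{-1/3}.
\]
So the mean score exceeds $\tilde h$ by at least $cnL^{-1/3}$. Bernstein's inequality gives $\PP_{\tau,\vartheta}(\widetilde N>T\mid x_{1:\tau})\le\exp(-cnL^{-2/3})$. Summing over $T$ shows that $\E[(\widetilde N-T^*)^+\mid x_{1:\tau}]=o(1)$. Finally,
\[
K_\vartheta(\widetilde N-\tau)\le K_\vartheta(R-\tau)+K(b)(\widetilde N-T^*)^+.
\]
As $R$ is independent of $x_{1:\tau}$, this completes the proof of Theorem~\ref{thm:minimax}. \hfill$\square$

\subsection{Run length with no minimum size}\label{app:small}

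We prove Theorem~\ref{thm:small}(i). Part (ii) then follows from \eqref{eq:Dup} and \eqref{eq:Dlow}. All probabilities are under the null.

\paragraph{Coefficients.} Suppose that $0<c\le g_j\le C$ for $j\le n$ in \eqref{eq:gf}, with $C\ge1$. Then
\begin{equation}\label{eq:coef}
\log u_n=\sum_{j\le n}(g_j-1)/j+O(1),
\end{equation}
where the error depends only on $c$ and $C$. Indeed, differentiating \eqref{eq:gf} gives $nu_n=\sum_{j=1}^ng_ju_{n-j}\asymp\sum_{i<n}u_i$. The last sum is at most $\exp(\sum_{j\le n}g_j/j)$.

For a matching lower bound, delete the terms with $j>n/(2C)$ from the exponent in \eqref{eq:gf}. This can only decrease the coefficients. After division by $\exp(\sum_{j\le n/(2C)}g_j/j)$, the new coefficients form a probability distribution with mean at most $n/2$. By Markov's inequality, it puts mass at least $1/2$ below $n$. The deleted terms with $j\le n$ have $\sum g_j/j=O(1)$, so \eqref{eq:coef} follows.

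\paragraph{Exponential moments.} Fix $0<\lambda<1$ and put $\varphi(\lambda)=\frac12\{(1-\lambda)^{-1/2}-1\}$. For $x>0$ and $\theta>0$, the events $\{\ell_j(\theta)>x\}$ are nested half-lines in $S_j$, each of probability at most $e^{-x}$. So $\PP(G_j(A)>x)\le e^{-x}$ for every $A\subset\Theta\cap[0,\infty)$. The variables $e^{\lambda G_j(A)}$ are therefore uniformly integrable, and $g_j\le1/(1-\lambda)$.

Let $A$ be an interval, possibly varying with $j$. If $\sqrt j\sup A\to0$, then $G_j(A)\to0$ in probability and $g_j\to1$. Suppose instead that $j\to\infty$, $\sqrt j\inf A\to0$ and $\sqrt j\sup A\to\infty$. The concave function $u\mapsto\ell_j(u/\sqrt j)$ converges in law to $uZ-u^2/2$, uniformly on compact sets, where $Z$ is standard Gaussian. So $G_j(A)$ converges in law to $(Z^+)^2/2$, and $g_j\to1+\varphi(\lambda)$.

For $A=[0,b]$ or $A=\Theta\cap[0,\infty)$, equation \eqref{eq:coef} now gives
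\begin{equation}\label{eq:growth}
\E e^{\lambda V_T(A)}=T^{\varphi(\lambda)+o(1)}.
\end{equation}
As $\varphi(3/4)=1/2$, a union bound gives $\PP(N_h\le t)\le e^{-3h/4}t^{3/2+o(1)}$. This tends to zero for $t=e^{(1/2-\varepsilon)h}$. Hence $\liminf h^{-1}\log\E N_h\ge1/2$ for both statistics.

\paragraph{One scale.} Fix $k\ge2$ and let $n\to\infty$. Put $A_k=[n^{-k/2},n^{-(k-1)/2}]$. For $j\le n^k$, Jensen's inequality gives $g_j\ge\exp\{-\lambda j\beta(n^{-k/2})\}\ge c$. For any small $\varepsilon>0$, we have $g_j\to1$ uniformly over $j\le n^{k-1-\varepsilon}$, and $g_j\to1+\varphi(\lambda)$ uniformly over $n^{k-1+\varepsilon}\le j\le n^{k-\varepsilon}$. The other indices contribute $O(\varepsilon\log n)$ to \eqref{eq:coef}. Thus
\[
\E e^{\lambda V_{n^k}(A_k)}=n^{\varphi(\lambda)+o(1)},\qquad0<\lambda<1.
\]
When such a limit is differentiable and strictly convex on an interval of positive $\lambda$, the variable exceeds $\varphi'(\lambda)\log n$ with probability $n^{\varphi(\lambda)-\lambda\varphi'(\lambda)+o(1)}$ \citep{PS}. As $\varphi'(3/4)=2$,
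\begin{equation}\label{eq:scale}
\PP\{V_{n^k}(A_k)\ge2\log n\}=n^{-1+o(1)}.
\end{equation}

\paragraph{Many scales.} We use a multiscale second moment argument, of the kind described by \citet{Kistler}. Fix an integer $d\ge3$ and put $n=\lceil e^{h/(2d)}\rceil$. Let $t_1=0$ and $t_k=n^2+\cdots+n^k$. For $k=2,\ldots,d+1$, define window $k$ of time $T$ to be $(T-t_k,T-t_{k-1}]$.

Let $H_T$ be the event that, for every such $k$, the statistic $V(A_k)$ of window $k$ is at least $2\log n$. By \eqref{eq:scale} and independence, $\PP(H_T)=n^{-d+o(1)}$. Earlier windows use smaller parameters. So, for large $h$, the $d$ best sequences join into one non-decreasing sequence in $[0,b]$. Hence $W_T\ge2d\log n\ge h$ on $H_T$.

Let $\mathcal N$ count the times $T\in(t_{d+1},t_{d+1}+n^d]$ at which $H_T$ occurs. Then $\E\mathcal N=n^{o(1)}$. Consider a pair with $n^j\le T'-T<n^{j+1}$, where $0\le j<d$. Windows $2,\ldots,j$ of $T$ lie at distances in $[n^j,n^{j+2})$ before $T'$. They can therefore meet only windows $j$, $j+1$ and $j+2$ of $T'$. Drop these three windows of $T'$, and the remaining windows of $T$. The windows that are left are disjoint, so
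\[
\PP(H_T\cap H_{T'})\le n^{-(j-1)-(d-3)+o(1)}.
\]
There are at most $n^{d+j+1}$ such pairs, so $\E\mathcal N^2\le n^{5+o(1)}$. By the Cauchy--Schwarz inequality,
\[
\PP(N_h\le3n^{d+1})\ge\PP(\mathcal N>0)\ge n^{-5-o(1)}.
\]
Equation \eqref{eq:arl2} gives $\E N_h\le n^{d+6+o(1)}$. Thus $\limsup h^{-1}\log\E N_h\le(d+6)/(2d)$, and we let $d\to\infty$. The right-hand side of \eqref{eq:ward} is at least $W_T$, so the same upper bound holds for it. \hfill$\square$

\end{document}
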